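# "The largest weight is the last": A Short and Elementary Proof of Coverage for One-Pass SGD Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

Chee, Kim and Toulis (2023) showed that one-pass stochastic gradient descent (SGD) with learning rate $\gamma/n$ yields asymptotically valid confidence intervals $\theta_{N,j}\pm z_{\alpha/2}\sqrt{\gamma/N}$, provided that $\gamma$ is at least the reciprocal of the smallest eigenvalue of the Fisher information. Their proof rests on Fabian's central limit theorem for stochastic approximation. We give a short direct proof. Under the condition on $\gamma$, no observation after a fixed time has weight above $\gamma/N$ in the final iterate. This one bound controls the variance, removes the nonlinear terms, and gives normality. The proof uses no result from stochastic approximation, no martingale limit theorem and no Lyapunov equation.

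## 1 Introduction

Confidence intervals for SGD usually require an estimate of a covariance matrix. Chee, Kim and Toulis (2023), henceforth CKT, found that in a well-specified likelihood model the learning rate can take the place of that estimate. Their result is simple to state, but its proof depends on a general limit theorem that is much harder to prove. The purpose of this paper is to remove that dependence.

Let $(Y_n,X_n)$, $n\ge1$, be i.i.d. data from a model with negative log-likelihood $\ell$ and true parameter $\theta_\star\in\mathbb R^p$. Write $S_n(\theta)=\nabla\ell(\theta;Y_n,X_n)$. Starting from a point $\theta_0$ that does not depend on the data, one-pass SGD computes

$$\theta_n=\theta_{n-1}-\frac{\gamma}{n}S_n(\theta_{n-1}).\tag{1}$$

The constant $\gamma$ is denoted $\gamma_1^*$ by CKT. For $\alpha\in(0,1)$, their interval for the $j$-th coordinate is

$$C_{N,j}=\Big[\theta_{N,j}-z\sqrt{\gamma/N},\ \theta_{N,j}+z\sqrt{\gamma/N}\Big],\qquad z=\Phi^{-1}(1-\alpha/2).\tag{2}$$

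Let $F$ be the Fisher information at $\theta_\star$, with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. The main theorem of CKT (their Theorem 3.1) says that (2) has asymptotic coverage at least $1-\alpha$ whenever $\gamma\ge1/\lambda_{\min}$. They prove it by establishing a normal limit with covariance

$$\Sigma_\star=\gamma^2(2\gamma F-I)^{-1}F,\tag{3}$$

and then bounding the eigenvalues of $\Sigma_\star$ by $\gamma$.

### 1.1 Contributions

We prove this theorem from first principles, in every dimension and for every $\gamma\ge1/\lambda_{\min}$, including equality. Our hypotheses follow from those used by CKT. The coverage proof does not need to identify the limiting covariance. A few further lines recover it, along with the other two theorems in Section 3 of CKT.

Section 2 gives an example, the assumptions, and the relation to earlier work. Section 3 states the results. Appendix A contains the complete proof of the main theorem, Appendix B proves the corollary, and Appendix C derives our assumptions from those of CKT.

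**Notation.** We write $\|\cdot\|$ for the Euclidean norm, and $M\preceq M'$ (or $M\prec M'$) when $M'-M$ is positive semidefinite (or definite). For an event $A$, $\mathrm E[U;A]$ means $\mathrm E[U\mathbf 1_A]$.

## 2 Setup and Related Work

### 2.1 Weights and variance: A motivating example

Let $Y_n\sim N(\theta_\star,1)$, so that $S_n(\theta)=\theta-Y_n$ and $F=1$. For $\gamma=1$, the iterate $\theta_N$ is the sample mean. For $\gamma=2$ and $N\ge2$, it is the weighted mean with weights $w_k=2(k-1)/(N(N-1))$. In both cases the weights are nonnegative, they sum to one, and none exceeds the last weight, $\gamma/N$. Therefore

$$\mathrm{Var}(\theta_N)=\sum_k w_k^2\le\Big(\max_k w_k\Big)\sum_k w_k=\frac\gamma N .$$

Our proof is the matrix version of this calculation.

### 2.2 Assumptions and background results

Let $s(\theta)=\mathrm E S_1(\theta)$.

**Assumption 2.1.**

1. $s(\theta_\star)=0$, the function $s$ is differentiable at $\theta_\star$ with Jacobian $F$, and $\mathrm{Var}\,S_1(\theta_\star)=F\succ0$.
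2. $\mathrm E\|S_1(\theta)-S_1(\theta_\star)\|^2\to0$ as $\theta\to\theta_\star$.
3. $\theta_n\to\theta_\star$ in probability.

Part 1 is the Fisher information identity, and part 3 is the consistency hypothesis of CKT. Part 2 follows from the continuity of the gradient covariance, which their proof uses (see Appendix C). We do not need their Lindeberg condition or their global smoothness conditions.

The only facts about weak convergence that we use are Lévy's continuity theorem, Slutsky's lemma, and the expansion

$$\mathrm E\,e^{\mathrm i u^\top\xi}=\exp\big\{-\tfrac12u^\top Fu+o(\|u\|^2)\big\}\quad\text{as }u\to0,\tag{4}$$

which holds for any random vector $\xi$ with mean zero and covariance $F$.

### 2.3 Related work

Asymptotic normality of recursions such as (1) goes back to Chung (1954), Sacks (1958) and Fabian (1968). CKT invoke Fabian's theorem, and Renlund (2011) gives a detailed one-dimensional adaptation of its proof. Lelong (2010) gives a direct proof under local assumptions, based on a central limit theorem for martingale arrays. For convex losses and $\gamma>1/\lambda_{\min}$, Flamand and Brunel (2026) deduce normality from a diffusion limit.

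Several of our ingredients come from earlier work. Unrolling the linearized recursion is the method of Sacks (1958). The closest precedent for our approach is Kersting (1977), who approximates the iterates by weighted sums of i.i.d. variables. Separating the noise at $\theta_\star$ from a vanishing remainder appears in Polyak and Juditsky (1992). Our localization is a form of the standard stopped Lyapunov argument; compare Lelong (2010, Lemma 3.1) and Mertikopoulos et al. (2020, Theorem 4). Telescoping products are familiar from finite-time analyses of SGD (Rakhlin et al., 2012). Bounding a covariance by a multiple of the step size, when the Hessian dominates the noise covariance, is familiar from constant-step least squares (Bach and Moulines, 2013).

What we add is the observation that the condition of CKT gives a uniform bound on the weights, and that this bound suffices for every estimate involving them.

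### 2.4 Where the argument becomes simpler

Every earlier route to the theorem that we know of passes through a general central limit theorem for stochastic approximation. The table compares our proof with the two most direct ones.

| Task | CKT, via Fabian's method | Via Lelong (2010) | This paper |
|---|---|---|---|
| Staying near $\theta_\star$ | Almost sure convergence and Egorov's theorem | Almost sure convergence and a moment recursion | One inequality, (9) |
| Nonlinear terms | Auxiliary recursions and Chung's lemma | Matrix exponentials and two weighted averaging propositions | Unweighted sums |
| Normality | A recursion for characteristic functions, with Lindeberg truncation | Martingale central limit theorem | Expansion (4) |
| Variance bound | Solve a Lyapunov equation, then bound eigenvalues | Evaluate a matrix integral, then bound eigenvalues | One telescoping sum, (8) |

Those general theorems also cover other noise structures and step sizes. The savings come from proving only what the coverage theorem asserts.

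## 3 Coverage of the One-Pass SGD Intervals

In the linearization of (1), the $k$-th gradient enters $\theta_N$ with the matrix weight

$$W_k=\frac\gamma k\,\Pi_k,\qquad \Pi_k=\prod_{n=k+1}^N\Big(I-\frac\gamma nF\Big),\qquad \Pi_N=I.\tag{5}$$

If $\gamma F\succeq I$, then for large $n$ the $n$-th factor lies between $0$ and $\frac{n-1}{n}I$. These fractions cancel in the product and leave $W_k\preceq(\gamma/N)I$, as in Section 2.1. This leads to the main result.

**Theorem 3.1** (CKT, Theorem 3.1). *Suppose that Assumption 2.1 holds and $\gamma\ge1/\lambda_{\min}$. Then, for every $j=1,\dots,p$,*

$$\liminf_{N\to\infty}P(\theta_{\star,j}\in C_{N,j})\ge1-\alpha.\tag{6}$$

*Moreover, $\gamma I-\Sigma_\star\succeq0$, and this matrix is positive definite exactly when $\gamma>1/\lambda_{\min}$.*

**Remark 1 (The boundary case).** CKT state that $\gamma I-\Sigma_\star\succ0$ also when $\gamma=1/\lambda_{\min}$. This is a slip: the example of Section 2.1 with $\gamma=1$ has $\Sigma_\star=\gamma$. Their coverage claim does hold at the boundary, and our proof includes it.

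**Remark 2 (The meaning of one pass).** Recursion (1) uses each observation once. This is the streaming regime in which CKT prove their theorem (their Corollary A.4). Their Eq. (4), read literally, samples indices with replacement, and then the conclusion can fail. In Section 2.1 with $\gamma=1$, the variable $\sqrt N(\theta_N-\theta_\star)$ would be normal given the indices, with variance $1+2M/N$, where $M$ counts the pairs of equal indices. Since $\mathrm{Var}\,M\le \mathrm EM=(N-1)/2$, the limit would be $N(0,2)$.

### 3.1 The limit law and the amount of overcoverage

A second telescoping sum identifies the covariance exactly.

**Corollary 3.2.** *Under the conditions of Theorem 3.1:*

*(a) $\sqrt N(\theta_N-\theta_\star)\xrightarrow{\mathrm d}N_p(0,\Sigma_\star)$.*

*(b) If $\chi_{\alpha,p}$ is the upper $\alpha$-quantile of $\chi^2_p$, then*
$$\lim_{N\to\infty} P\big(N\|\theta_N-\theta_\star\|^2<\gamma\chi_{\alpha,p}\big)\ge1-\alpha.$$

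*(c) With $\rho=1/(\gamma\lambda_{\min})$ and $\kappa=\lambda_{\max}/\lambda_{\min}$, for every $j$,*
$$1-2\Phi\big(-z\sqrt{2-\rho}\big)\le\lim_{N\to\infty}P(\theta_{\star,j}\in C_{N,j})\le1-2\Phi\big(-z\sqrt{2-\rho/\kappa}\big).$$

Parts (b) and (c) give Theorems 3.2 and 3.3 of CKT. Their joint region is printed without the factor $N$, so it contains the region in (b).

## 4 Concluding Remarks

In the original proof, the threshold $1/\lambda_{\min}$ appears at the end, in an eigenvalue calculation. Used at the start, it says that the last observation carries the largest weight, which explains why the learning rate bounds the variance. Our argument does not give the normal limit when $1/2<\gamma\lambda_{\min}<1$. That range lies outside the theorem, and there $\Sigma_\star$ has an eigenvalue larger than $\gamma$.

# Appendix

## A Proof of Theorem 3.1

The matrix claim follows from the identity $\gamma I-\Sigma_\star=\gamma(2\gamma F-I)^{-1}(\gamma F-I)$.

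To prove (6), translate so that $\theta_\star=0$, and fix an integer $m>\gamma\lambda_{\max}\ge1$. All sums over $k$ run over $m<k\le N$.

**Step 1: The weights.** The matrices in (5) are polynomials in $F$, so they are diagonal in a common orthonormal basis. For $n>m$ we have $0\preceq I-\frac\gamma nF\preceq\frac{n-1}{n}I$. Hence, for $m\le k\le N$,

$$0\preceq\Pi_k\preceq\frac kNI,\qquad 0\preceq W_k\preceq\frac\gamma NI.\tag{7}$$

Since $FW_k=\Pi_k-\Pi_{k-1}$, it follows that

$$V_N:=N\sum_kW_kFW_k\ \preceq\ \gamma\sum_kFW_k=\gamma(I-\Pi_m)\ \preceq\ \gamma I.\tag{8}$$

**Step 2: The iterates stay close.** Put $\omega(0)=0$ and

$$\omega(\theta)=\frac{\|s(\theta)-F\theta\|^2}{\|\theta\|^2}+\mathrm E\|S_1(\theta)-S_1(0)\|^2 .$$

By Assumption 2.1, $\omega(\theta)\to0$ as $\theta\to0$. Choose $\delta>0$ so that $\omega(\theta)\le(4\gamma)^{-2}$ for $\|\theta\|\le\delta$. On this ball, $\gamma\,\theta^\top s(\theta)\ge\frac34\|\theta\|^2$ because $\gamma F\succeq I$, and $\gamma^2\mathrm E\|S_1(\theta)\|^2$ is at most a constant $C$. Neither $\delta$ nor $C$ depends on $m$.

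For $n\ge m$, define

$$A_n=\{\|\theta_m\|\le\delta,\dots,\|\theta_n\|\le\delta\},\qquad A=\bigcap_{n\ge m}A_n,\qquad q_n=\mathrm E[\|\theta_n\|^2;A_n].$$

For $n>m$,

$$q_n+\delta^2P(A_{n-1}\setminus A_n)\ \le\ \mathrm E[\|\theta_n\|^2;A_{n-1}]\ \le\ \Big(1-\frac3{2n}\Big)q_{n-1}+\frac C{n^2}.\tag{9}$$

The first inequality holds because $\|\theta_n\|>\delta$ on $A_{n-1}\setminus A_n$. The second comes from squaring (1), since $S_n$ is independent of the past.

We use (9) twice. First, $q_n\le K/n$ with $K=\max(m\delta^2,2C)$. This is clear for $n=m$, and by induction

$$nq_n\le\Big(n-\frac32\Big)\frac K{n-1}+\frac Cn=K-\frac K{2(n-1)}+\frac Cn\le K.$$

Second, $\delta^2P(A_{n-1}\setminus A_n)\le q_{n-1}-q_n+C/n^2$. Summing over $n>m$ and adding $\delta^2P(A_m^c)$ gives

$$\delta^2P(A^c)\le\mathrm E\min(\|\theta_m\|^2,\delta^2)+C/m.\tag{10}$$

By consistency, $P(A^c)\to0$ as $m\to\infty$.

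**Step 3: Only an i.i.d. sum matters.** Keep $m$ fixed. Let $\xi_k=S_k(0)$, and set

$$b_k=\big[s(\theta_{k-1})-F\theta_{k-1}\big]\mathbf 1_{A_{k-1}},\qquad d_k=\big[S_k(\theta_{k-1})-\xi_k-s(\theta_{k-1})\big]\mathbf 1_{A_{k-1}}.$$

On $A$, recursion (1) reads $\theta_k=(I-\frac\gamma kF)\theta_{k-1}-\frac\gamma k(\xi_k+b_k+d_k)$ for $k>m$. Unrolling it gives $\sqrt N\theta_N=L_N+R_N$ on $A$, where

$$L_N=-\sqrt N\sum_kW_k\xi_k,\qquad R_N=\sqrt N\Big(\Pi_m\theta_m-\sum_kW_kb_k-\sum_kW_kd_k\Big).$$

By consistency and bounded convergence, $\varepsilon_k:=\mathrm E[\omega(\theta_{k-1});A_{k-1}]\to0$. The Cauchy–Schwarz inequality gives $\mathrm E\|b_k\|\le\sqrt{\varepsilon_kq_{k-1}}=o(k^{-1/2})$.

Given the past, $d_k$ is the vector $[S_k(\theta_{k-1})-\xi_k]\mathbf 1_{A_{k-1}}$ minus its mean. So $\mathrm E\|d_k\|^2\le\varepsilon_k$, and the vectors $W_kd_k$ are orthogonal in $L^2$. By (7),

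$$\begin{aligned}
\sqrt N\,\|\Pi_m\theta_m\|&\le\frac{m\|\theta_m\|}{\sqrt N}\to0,\\
\sqrt N\,\mathrm E\Big\|\sum_kW_kb_k\Big\|&\le\frac\gamma{\sqrt N}\sum_k\mathrm E\|b_k\|\to0,\\
N\,\mathrm E\Big\|\sum_kW_kd_k\Big\|^2&\le\frac{\gamma^2}N\sum_k\varepsilon_k\to0 .
\end{aligned}$$

Thus $R_N\to0$ in probability.

**Step 4: Coverage.** The $\xi_k$ are i.i.d. with mean zero and covariance $F$. Fix $t\in\mathbb R^p$ and apply (4) at the points $u_k=-\sqrt NW_kt$. By (7), $\|u_k\|\le\gamma\|t\|/\sqrt N$, so the error terms are $o(1/N)$ uniformly in $k$. Multiplying over $k$,

$$\mathrm E\,e^{\mathrm it^\top L_N}=\exp\big\{-\tfrac12t^\top V_Nt+o(1)\big\}.\tag{11}$$

Take a subsequence along which the coverage probability tends to its lower limit and $V_N$ tends to some matrix $V$. This is possible by (8), which also gives $0\le V_{jj}\le\gamma$. Along this subsequence, $L_N+R_N\xrightarrow{\mathrm d}N_p(0,V)$ by Lévy's theorem and Slutsky's lemma.

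The points $\pm z\sqrt\gamma$ are nonzero, so they are not atoms of $N(0,V_{jj})$. Since $\sqrt N\theta_N=L_N+R_N$ on $A$, we obtain, with $Z$ standard normal,

$$\liminf_{N\to\infty}P\big(\sqrt N|\theta_{N,j}|\le z\sqrt\gamma\big)\ \ge\ P\big(\sqrt{V_{jj}}\,|Z|\le z\sqrt\gamma\big)-P(A^c)\ \ge\ 1-\alpha-P(A^c).$$

The left side does not depend on $m$. Letting $m\to\infty$ and using (10) proves (6). $\square$

## B Proof of Corollary 3.2

Keep the notation of Appendix A, and put $B_k=(N/k)\Pi_k$ for $m\le k\le N$. Then $0\preceq B_k\preceq I$, $B_N=I$, and $(k-1)B_{k-1}=(kI-\gamma F)B_k$ for $k>m$. Squaring the last identity and rearranging gives

$$kB_k^2-(k-1)B_{k-1}^2=(2\gamma F-I)B_k^2-\frac{(\gamma F-I)^2B_k^2}{k-1}.$$

Summing over $k$, we get $(2\gamma F-I)\sum_kB_k^2=NI+O(\log N)$. Hence

$$V_N=\frac{\gamma^2}{N}F\sum_kB_k^2\to\Sigma_\star.$$

By (11) and Step 3, $L_N+R_N\xrightarrow{\mathrm d}N_p(0,\Sigma_\star)$ for each fixed $m$. The characteristic functions of $L_N+R_N$ and $\sqrt N\theta_N$ differ by at most $2P(A^c)$. Letting $m\to\infty$ proves (a).

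For (b), part (a) gives $N\|\theta_N\|^2\xrightarrow{\mathrm d}G^\top\Sigma_\star G$ with $G\sim N_p(0,I)$. This limit has no atoms and is at most $\gamma\|G\|^2$.

For (c), part (a) shows that the coverage tends to $1-2\Phi\big(-z\sqrt{\gamma/\Sigma_{\star,jj}}\big)$. The eigenvalues of $\Sigma_\star$ are $\gamma/(2-1/(\gamma\lambda))$, where $\lambda$ runs over the eigenvalues of $F$. A diagonal entry lies between the extreme eigenvalues, so $2-\rho\le\gamma/\Sigma_{\star,jj}\le2-\rho/\kappa$. $\square$

## C Details on Assumption 2.1

CKT obtain their Theorem 3.1 from their Theorem A.2 and Corollary A.4. We check that the conditions used there imply ours.

Part 1 is contained in their Assumption A.1(i)–(ii) and the Fisher identity, their Eq. (15). Part 3 is a stated hypothesis of their Theorem A.2.

Part 2 follows from two facts. First, their Eq. (15) presupposes that $\ell$ has a Hessian at $\theta_\star$, so $S_1$ is almost surely continuous there. Second, their proof of Theorem A.2 applies the continuous mapping theorem to the noise covariance. This uses the continuity of $\theta\mapsto\mathrm{Var}\,S_1(\theta)$ at $\theta_\star$, although their Assumption A.1 does not list it separately. Consequently $\mathrm E\|S_1(\theta)\|^2=\operatorname{tr}\mathrm{Var}\,S_1(\theta)+\|s(\theta)\|^2$ is continuous at $\theta_\star$.

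We conclude by the classical argument of Riesz. Along any sequence $\theta\to\theta_\star$, apply Fatou's lemma to the nonnegative variables

$$2\|S_1(\theta)\|^2+2\|S_1(\theta_\star)\|^2-\|S_1(\theta)-S_1(\theta_\star)\|^2 .$$

This gives $4\operatorname{tr}F\le4\operatorname{tr}F-\limsup\mathrm E\|S_1(\theta)-S_1(\theta_\star)\|^2$, which is part 2. $\square$
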